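\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcL}{\mathcal L}

\begin{document}
\title[Approximately reachable states of the GBHE]{The approximately reachable states of the generalized Burgers-Huxley equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Burgers-Huxley equation (GBHE) on an interval, with an unconstrained control supported in an interior subinterval, is not approximately controllable. For every initial state in $H_0^1$ and every terminal time, we give a necessary and sufficient condition for a target to be approximately reachable in $L^2$. The condition uses large solutions on the two uncontrolled intervals, whose boundary values switch finitely often between $+\infty$ and $-\infty$. We prove that these solutions exist and are unique. A target is approximately reachable if and only if it is continuous on the uncontrolled intervals and never reproduces in space, relative to a large solution, the sequence of signs which that solution received in time. The same solutions give the exact uniform distance to the reachable set on compact subsets of either interval. For steady initial states we also treat free terminal time. Finally, for dissipative scalar equations with bounded Dirichlet controls, we show that intersection numbers decide approximate controllability in free time between steady states whose boundary values lie strictly within the bounds.

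\smallskip
\noindent\textit{Keywords.} Generalized Burgers-Huxley equation; Reachable set; Approximate controllability; Large solutions; Total positivity

\noindent\textit{2020 Mathematics Subject Classification.} 93B03, 93B05, 93C20, 35K57, 35B05
\end{abstract}
\maketitle

\section{Introduction}

The generalized Burgers-Huxley equation (GBHE)
\begin{equation}\label{gbhe}
u_t=u_{xx}-\alpha u^\delta u_x+\beta u(1-u^\delta)(u^\delta-\gamma),\qquad \alpha,\beta,\gamma>0,\quad \delta\in\{1,2,\dots\},
\end{equation}
combines Burgers transport with a reaction that is strongly absorbing for large $|u|$. Given $\omega=(b,c)$ with $0<b<c<1$, we consider the control system
\begin{equation}\label{sys}
\begin{cases}
u_t=u_{xx}-\alpha u^\delta u_x+\beta u(1-u^\delta)(u^\delta-\gamma)+\chi_\omega f&\text{in }(0,T)\times(0,1),\\
u(t,0)=u(t,1)=0,\qquad u(0,\cdot)=u_0.
\end{cases}
\end{equation}
For $u_0\in H_0^1(0,1)$ and $f\in L^2((0,T)\times(0,1))$, it has a unique strong solution $u\in L^2(0,T;H^2\cap H^1_0)\cap H^1(0,T;L^2)$; see \cite{MK} and \cite[Section 3]{PBB}. A \emph{steady state} of \eqref{sys} is a function in $C^2([0,1])$ that vanishes at $0$ and $1$ and solves the stationary equation outside $\overline\omega$.

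\begin{dfn}[Approximately reachable state]
A function $u_1\in L^2(0,1)$ is \emph{approximately reachable from $u_0$ in time $T$} if $\inf_f\|u(T)-u_1\|_{L^2(0,1)}=0$. It is \emph{approximately reachable in free time} if the infimum over both $f$ and $T>0$ is zero.
\end{dfn}

Patel, Biswas and Bapu \cite{PBB} proved that the states of \eqref{sys} obey a bound in $L^2(b/4,b/2)$ which does not depend on $f$ or $T$. For the Burgers equation, obstructions of this kind go back to Fursikov-Imanuvilov \cite{FI} and D\'iaz \cite{Diaz}. Following Coron-Tr\'elat \cite{CT}, it is also proved in \cite{PBB} that one can move approximately between steady states in the same connected component. The problem of deciding which targets are approximately reachable is left open there; see \cite[Section 7.3]{PBB}.

For the linear heat equation on an interval, the exactly reachable space has been identified by complex analysis \cite{MRR,HO}. For nonlinear equations, sufficiently small holomorphic targets are reachable \cite{LR,ELT}. For the cubic source, L\"u and Wang \cite{LW} recently proved small-time global controllability to trajectories. With a superlinear absorption, the closure of the reachable set is a proper subset of the state space which depends on $u_0$ and $T$. We know of no earlier characterization of this set.

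Let $\Omega$ be either of the uncontrolled intervals $(0,b)$ and $(c,1)$, and put $d(x)=\operatorname{dist}(x,\omega)$. A \emph{word} is a finite alternating sequence of signs $\sigma=(\sigma_0,\dots,\sigma_k)$, $k\ge0$. A function $\psi\in C(\Omega)$ \emph{shows} $\sigma$ if there are points $x_0,\dots,x_k\in\Omega$ such that
\[
d(x_0)>\dots>d(x_k)\qquad\text{and}\qquad \sigma_i\psi(x_i)>0\quad(0\le i\le k).
\]
A \emph{switching function} is a function $h$ of time with values $\pm1$ and finitely many jumps. Its successive values form a word $\sigma(h)$.

\begin{dfn}[Large solution]
Let $J=[0,T]$ or $J=(-\infty,0]$, and let $h$ be a switching function on $J$. A \emph{large solution} on $\Omega$ associated with $h$ is a classical solution $U$ of \eqref{gbhe} which is continuous on $J\times(\overline\Omega\setminus\partial\omega)$, vanishes at the outer endpoint of $\Omega$, and satisfies
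\[
h(t)U(t,x)\to+\infty\qquad\text{as }d(x)\to0,
\]
locally uniformly for $t$ outside a finite subset of $J$. It is \emph{ancient} if $J=(-\infty,0]$.
\end{dfn}

\begin{thm}\label{thm:large}
Let $u_0\in H_0^1(0,1)$ and $T>0$. For each switching function $h$ on $[0,T]$, there is exactly one large solution $U_h$ on $\Omega$ with $U_h(0)=u_0$.
\end{thm}

Thus $U_h$ is determined by one sign and the switching times. Our main result says that these solutions account for every obstruction.

\begin{thm}\label{thm:main}
Let $u_0\in H_0^1(0,1)$, $u_1\in L^2(0,1)$ and $T>0$. Then $u_1$ is approximately reachable from $u_0$ in time $T$ if and only if, on each of the two intervals $\Omega$, it has a continuous representative and
\begin{equation}\label{crit}
u_1-U_h(T)\ \text{ does not show }\ \sigma(h),\qquad\text{for every switching function $h$ on $[0,T]$.}
\end{equation}
\end{thm}

For constant $h$, condition \eqref{crit} reads $U_{-1}(T)\le u_1\le U_{+1}(T)$. This is the sharp pointwise form of the obstruction in \cite{PBB}. The conditions with $k$ jumps restrict how $u_1$ may cross two $k$-parameter families of profiles. For a target that fails \eqref{crit}, the large solutions also give the best approximation.

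\begin{thm}\label{thm:dist}
Let $u_0\in H_0^1(0,1)$ and $T>0$. Let $I\subset\Omega$ be compact and nonempty, let $\varphi\in C(I)$, and suppose that $E:=\inf_f\|u(T)-\varphi\|_{C(I)}>0$. Then there are a switching function $h$, with $\sigma(h)=(\sigma_0,\dots,\sigma_k)$, and points $x_i\in I$ with $d(x_0)>\dots>d(x_k)$, such that
\begin{equation}\label{equi}
\sigma_i\bigl(\varphi(x_i)-U_h(T,x_i)\bigr)=\|\varphi-U_h(T)\|_{C(I)},\qquad 0\le i\le k.
\end{equation}
For any $h$ with this property, $\|\varphi-U_h(T)\|_{C(I)}=E$, and the final states of every minimizing sequence converge to $U_h(T)$ locally uniformly on $\Omega$.
\end{thm}

Next let $u_0$ be a steady state, for instance $u_0=0$. Write $z(\psi)$ for the number of sign changes of $\psi$. For an ancient large solution $W$ associated with $h$, put
\[
j(W):=\liminf_{t\to-\infty}z(W(t)-u_0).
\]
If $j(W)<\infty$, let $\sigma(W)$ be the word obtained by placing $j(W)$ further letters in front of $\sigma(h)$.

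\begin{thm}\label{thm:free}
Let $u_0$ be a steady state and $u_1\in L^2(0,1)$. Then $u_1$ is approximately reachable from $u_0$ in free time if and only if, on each of the two intervals $\Omega$, it has a continuous representative and there is no ancient large solution $W$ with $j(W)<\infty$ such that $u_1-W(0)$ shows $\sigma(W)$.
\end{thm}

When the target is also steady, the method yields a criterion that involves only an ordinary differential equation. We state it for
\begin{equation}\label{gen}
u_t=u_{xx}-\partial_x\bigl(A(x,u)\bigr)+F(x,u),\qquad 0<x<L,
\end{equation}
where $A,F\in C^\infty([0,L]\times\R)$ and
\begin{equation}\label{diss}
u\bigl(F(x,u)-A_x(x,u)\bigr)\le0\qquad\text{for all $x$ and all $|u|\ge R$, for some }R>0.
\end{equation}
Fix real numbers $m_-<m_+$. The controls are Dirichlet values in $[m_-,m_+]$. They act either at both endpoints, or only at $x=L$. In the second case all solutions, steady or not, are required to vanish at $x=0$.

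\begin{thm}\label{thm:steady}
Assume \eqref{diss}. Let $v_0,v_1\in C^2([0,L])$ be stationary solutions of \eqref{gen} whose controlled boundary values lie in $(m_-,m_+)$. Then $v_1$ is approximately reachable from $v_0$ in $L^2(0,L)$, in free time, if and only if
\begin{equation}\label{zcrit}
z(v_1-w)\le z(v_0-w)
\end{equation}
for every stationary solution $w$ whose controlled boundary values lie in $\{m_-,m_+\}$.
\end{thm}

The constructions in \cite{CT,PZ,PBB} need a path of steady states, and \cite{PTZ} treats constant targets. Theorem~\ref{thm:steady} needs neither. The necessity of \eqref{zcrit} is the familiar blocking by intersection numbers \cite{BF}; the new assertion is its sufficiency.

The proofs start from the total positivity of one-dimensional diffusions, due to Karlin and McGregor \cite{KM}. We obtain it from a maximum principle for determinants, as is done for initial data in \cite[Lemma 3.1]{LW}. For bounded controls it gives an alternation property. This step follows classical ideas from the Markov moment problem \cite{KN} and from the finite bang-bang principle for linear parabolic equations \cite{GS,Kar}.

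The main work is to remove the bound on the control. Large solutions are singular at every switching time, and convection has the same scaling there as absorption. To prove uniqueness we combine a shift of the boundary, in the spirit of the elliptic theory \cite{MV}, with a removability argument of Brezis-Friedman type \cite{BrF}. A second difficulty is that the universal bound $d^{-1/\delta}$ is not square integrable when $\delta\le2$. We pass from local convergence to convergence in $L^2$ by a rescaling argument, backward uniqueness and a Gaussian weight.

\subsection*{Our contributions}
\begin{itemize}
\item We characterize the approximately reachable states of \eqref{sys} with no restriction on the parameters or on the size of the data: in fixed time for $u_0\in H^1_0$, and in free time for steady $u_0$.
\item We prove existence and uniqueness of large solutions with finitely many switches, and identify them as the nearest points of the closed reachable set in the sense of Theorem~\ref{thm:dist}.
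\item Under the assumptions of Theorem~\ref{thm:steady}, we decide approximate controllability between steady states, whether or not a path of steady states joins them.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:bounded} treats bounded controls. Theorem~\ref{thm:large} is proved in Section~\ref{sec:large}, Theorems~\ref{thm:main}--\ref{thm:free} in Section~\ref{sec:reach}, and Theorem~\ref{thm:steady} in Section~\ref{sec:steady}. Section~\ref{sec:remarks} contains concluding remarks. The proofs of Lemmas~\ref{lem:tp} and~\ref{lem:L2} are in the Appendix.

\section{Notations and preliminaries}\label{sec:prelim}

Let $Q=(0,T]\times(0,L)$, and let $\Gamma$ be its parabolic boundary. We order $\Gamma$ by going down the side $x=0$, along $t=0$, and up the side $x=L$. Initial and boundary values together form one \emph{datum} $g\in L^\infty(\Gamma)$. It is \emph{of type} $\sigma=(\sigma_0,\dots,\sigma_k)$ if $\Gamma$ splits into consecutive arcs $\Gamma_0,\dots,\Gamma_k$, possibly empty, with $\sigma_ig\ge0$ a.e.\ on $\Gamma_i$.

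On $(0,L)$, words are shown from left to right. A \emph{subword} is an alternating subsequence. A function that shows $\sigma$ shows every subword of $\sigma$. A function with more than $k$ sign changes shows both words with $k+1$ letters. The property of not showing $\sigma$ is preserved under pointwise limits.

For $p,q\in L^\infty(Q)$, consider
\begin{equation}\label{lin}
w_t=w_{xx}-(pw)_x+qw\quad\text{in }Q,\qquad w=g\quad\text{on }\Gamma.
\end{equation}
Let $G$ be the Dirichlet heat kernel and $H[g]$ the bounded solution of the heat equation with datum $g$. A solution of \eqref{lin} is a bounded function satisfying
\[
w(t,x)=H[g](t,x)+\int_0^t\!\!\int_0^L\bigl(G_y(t-s,x,y)\,p(s,y)+G(t-s,x,y)\,q(s,y)\bigr)w(s,y)\,dy\,ds.
\]
This includes classical solutions that are continuous on $\overline Q$. We use three standard facts; see \cite{LSU} for the underlying estimates.

\smallskip
(P1) Since $\int|G_y|\,dy\le Ct^{-1/2}$, the solution exists, is unique, and satisfies $\|w\|_\infty\le C\|g\|_\infty$. The difference $w-H[g]$ vanishes on $\Gamma$ and is H\"older continuous on $\overline Q$, uniformly for bounded $p,q,g$. In particular, $w(\cdot,x)$ converges in $L^1(0,T)$ to the lateral datum as $x$ tends to an endpoint.

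\smallskip
(P2) If $p_n\to p$ and $q_n\to q$ boundedly a.e., and $g_n\to g$ weakly-$*$, then $w_n\to w$ boundedly and locally uniformly in $Q$. This follows from the compactness and uniqueness in (P1).

\smallskip
(P3) (Kato's inequality.) Put $\mcL\zeta=\zeta_t+\zeta_{xx}+p\zeta_x+q\zeta$. If $g\le0$ on $x=L$, and $\zeta\ge0$ is smooth on $\overline Q$ with $\zeta(t,0)=0$, then
\[
\int_0^L(w^+\zeta)(T)\,dx\le\int_0^L(g^+\zeta)(0)\,dx+\int_0^T(g^+\zeta_x)(t,0)\,dt+\iint_Qw^+\mcL\zeta .
\]
For smooth coefficients and data this is an integration by parts. The general case follows from (P2), using approximations that converge boundedly a.e.

\smallskip
Equation \eqref{gen} is solved by the same formula, with $A(y,u)$ and $F(y,u)$ in place of $pw$ and $qw$. Truncation, the maximum principle and approximation of the datum give, under \eqref{diss}, a unique bounded solution. It satisfies $|u|\le\max(R,\|g\|_\infty)$, is smooth in $Q$, and depends on $g$ as in (P2). The difference of two solutions $u,v$ solves \eqref{lin} with
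\begin{equation}\label{pq}
p=\int_0^1A_u(x,v+s(u-v))\,ds,\qquad q=\int_0^1F_u(x,v+s(u-v))\,ds.
\end{equation}

We also use three published results.
\begin{itemize}
\item[(R1)] Classical solutions of \eqref{gbhe} are analytic in $x$ at interior points and positive times \cite{Fr}.
\item[(R2)] Let $V$ be smooth and bounded on $[-S,0]\times[y_0,\infty)$, with $|V_s-V_{yy}|\le C(|V|+|V_y|)$ and $V(0,\cdot)=0$. Then $V\equiv0$ \cite{ESS}.
\item[(R3)] A bounded solution of \eqref{gen} on $(0,\infty)\times(0,L)$ with constant Dirichlet values converges in $C^1([0,L])$ to a stationary solution \cite{Ze}.
\end{itemize}

\section{Bounded Boundary Controls}\label{sec:bounded}

\begin{lem}[Total positivity]\label{lem:tp}
Let $w_0,\dots,w_k$ solve \eqref{lin} with data $g_j\ge0$ that vanish outside consecutive disjoint arcs $\Gamma_0,\dots,\Gamma_k$. Then
\[
\det\bigl(w_j(T,x_i)\bigr)_{i,j=0}^k\ge0\qquad\text{for }0<x_0<\dots<x_k<L.
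\]
The inequality is strict if $p,q$ are smooth in $Q$ and every $g_j$ is nonzero and vanishes on $t=0$.
\end{lem}

The proof is given in the Appendix.

\begin{lem}[Comparison]\label{lem:comp}
Let $u,v$ be bounded solutions of \eqref{gen}. If the datum of $u-v$ is of type $\sigma$, then $v(T)-u(T)$ does not show $\sigma$.
\end{lem}

\begin{proof}
Write $w=u-v=\sum_j\sigma_jw_j$ with $w_j$ as in Lemma~\ref{lem:tp}. Suppose that $\lambda_i:=-\sigma_iw(T,x_i)>0$ at points $x_0<\dots<x_k$. Put $B=(w_j(T,x_i))_{i,j}$ and $\Lambda=\operatorname{diag}(\lambda_i)$. Then $(B+\Lambda)\sigma=0$. But all principal minors of $B$ are nonnegative, so $\det(B+\Lambda)\ge\prod_i\lambda_i>0$.
\end{proof}

Let $\Sigma\subset\Gamma$ be the union of the controlled sides. Using the order of $\Gamma$, we identify it with $(0,T)$ or, up to a point, with $(-T,T)$. Fix a bounded initial state, and let $u_g$ be the solution of \eqref{gen} with control $g\in L^\infty(\Sigma)$. We call $g$ \emph{bang-bang with word} $\sigma$ if it is a step function on $\Sigma$ with successive values $m_{\sigma_0},\dots,m_{\sigma_k}$.

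\begin{prop}\label{prop:alt}
Assume \eqref{diss}. Let $I\subset(0,L)$ be compact and nonempty, and let $\varphi\in C(I)$. The minimum $E$ of $\|\varphi-u_g(T)\|_{C(I)}$ over $m_-\le g\le m_+$ is attained. If $E>0$, any minimizer $g$ is bang-bang with some word $\sigma$, and there are $x_0<\dots<x_k$ in $I$ with $\sigma_i(\varphi-u_g(T))(x_i)=E$ for all $i$.
\end{prop}

\begin{proof}
A minimizer $g$ exists by weak-$*$ compactness. Put $e=\varphi-u_g(T)$ and suppose $E>0$. By uniform continuity, there are a word $\epsilon=(\epsilon_0,\dots,\epsilon_n)$ and points $y_1<\dots<y_n$ in $(0,L)$, outside the set $\{|e|=E\}$, which divide this set into $n+1$ nonempty blocks with $e=\epsilon_iE$ on the $i$-th block. It suffices to show that $g$ is bang-bang with a subword of $\epsilon$.

Let $D_\pm$ be the set of density points of $\{g\ne m_\pm\}$. We claim that there are no points $s_0<\dots<s_n$ with $s_j\in D_{\epsilon_j}$. Otherwise, choose sets $B_j$ of positive measure, in disjoint intervals around the $s_j$, on which $g$ stays away from $m_{\epsilon_j}$. Let $w_j$ solve the equation linearized at $u_g$ with datum $\chi_{B_j}$. Let $P(x)$ be $\epsilon_0$ times the determinant whose rows are $(w_j(T,y))_{j}$ for $y=x,y_1,\dots,y_n$. By Lemma~\ref{lem:tp},
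\[
P=\sum_j\epsilon_jc_jw_j(T)\quad\text{with all }c_j>0,\qquad \epsilon_iP>0\ \text{ on the $i$-th block}.
\]
The control $g+\tau\sum_j\epsilon_jc_j\chi_{B_j}$ is admissible for small $\tau>0$. By \eqref{pq} and (P2), its error is $e-\tau P+o(\tau)$ in $C(I)$. This has norm less than $E$ for small $\tau$, which proves the claim.

By the claim, $D_+\cap D_-$ has at most $n$ points. Hence $g\in\{m_-,m_+\}$ a.e. Also, an increasing sequence taken alternately from $D_+$ and $D_-$ has at most $n+1$ terms. Hence $g$ agrees a.e.\ with a bang-bang control whose word $\sigma$ has at most $n+1$ letters. If it has exactly $n+1$ letters, the claim excludes $\sigma=-\epsilon$. In all cases $\sigma$ is a subword of $\epsilon$.
\end{proof}

\section{Well-Posedness of Large Solutions}\label{sec:large}

The reflection $x\mapsto1-x$ only changes the sign of $\alpha$. In this section, the next one and Lemma~\ref{lem:L2}, we therefore study \eqref{gbhe} on $(0,L)$, with $L<1$, $\alpha\in\R$ and $d=L-x$. The control acts at $x=L$.

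This is \eqref{gen} with $A(u)=\alpha u^{\delta+1}/(\delta+1)$ and $F(u)=\beta u(1-u^\delta)(u^\delta-\gamma)$. We have $F'(y)\le C-\beta y^{2\delta}$. With $m=\max(|u|,|v|)$, homogeneity shows that $\int_0^1(v+s(u-v))^{2\delta}ds$ is at least a positive multiple of $m^{2\delta}$. So the coefficients \eqref{pq} satisfy, for some $\kappa>0$,
\begin{equation}\label{struct}
|p|\le|\alpha|m^\delta,\qquad -C(1+m^{2\delta})\le q\le C-\kappa m^{2\delta}.
\end{equation}

\subsection{Upper and lower bounds}
Let $L'\le L$, and let $Y$ be one of the functions
\[
(L'-x)^{-1/\delta},\qquad 1+(t-t_0)^{-1/(2\delta)},\qquad (L'-x)^{-1/\delta}+(t-t_0)^{-1/(2\delta)}.
\]
Then $Y\ge1$, $|Y_x|\le Y^{\delta+1}$ and $|Y_t|+|Y_{xx}|\le3Y^{2\delta+1}$. For $K$ larger than a constant depending only on the parameters, $V=KY$ therefore satisfies
\[
|V_t|+|V_{xx}|+|\alpha|V^\delta|V_x|<\tfrac\beta2V^{2\delta+1}\le\mp F(\pm V).
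\]
Thus $V$ is a strict supersolution and $-V$ is a strict subsolution.

A \emph{trajectory} is a classical solution $U$ of \eqref{gbhe}, continuous on $[0,T]\times[0,L)$, with $U(t,0)=0$ and $|U(0)|\le K_0d^{-1/\delta}$ for some $K_0$. Nothing is prescribed at $x=L$. The first barrier, with $L'\uparrow L$, gives
\begin{equation}\label{KO}
|U(t,x)|\le Kd^{-1/\delta},
\end{equation}
where $K$ depends only on $K_0$ and the parameters. The third barrier, with $t_0\to-\infty$, gives \eqref{KO} for ancient large solutions.

By \eqref{KO}, (P1) on smaller intervals, and interior regularity, trajectories have the following compactness property. If $K_0$ is fixed and the initial states converge locally uniformly on $[0,L)$, then a subsequence converges to a trajectory, locally uniformly on $[0,T]\times[0,L)$. Moreover, the local equicontinuity for $t\ge1$ is uniform in $T$.

\begin{lem}\label{lem:lower}
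There is $\kappa_0>0$ with the following property. For each $r>0$ there is $C_r$ such that, if a bounded solution vanishes at $x=0$ and has control $\pm M$ on $[t_*-2r,t_*]$, with $M>0$, then
\begin{equation}\label{lower}
\pm u(t_*,x)\ge\kappa_0\bigl(d+(\kappa_0/M)^\delta\bigr)^{-1/\delta}-C_r.
\end{equation}
\end{lem}

\begin{proof}
We treat the sign $+$; the other sign is handled in the same way. The second barrier gives $u\ge-C_0$ for $t\in[t_*-r,t_*]$, with $C_0$ depending on $r$. Put $s=d+(\kappa_0/M)^\delta+t_*-t$. On the triangle $\{s\le\varrho,\ d\ge0,\ t\le t_*\}$, where $\varrho<\min(r,L)$, define
\[
V=\kappa_0(s^{-1/\delta}-\varrho^{-1/\delta})-C_0.
\]
If $\kappa_0\varrho^{-1/\delta}\ge C_0+1$, then $1+|V|\le2\kappa_0s^{-1/\delta}$. Hence
\[
V_{xx}\ge\frac{\kappa_0}\delta s^{-2-1/\delta},\qquad |V_t|+|\alpha V^\delta V_x|+|F(V)|\le C\kappa_0(\varrho+\kappa_0^\delta+\kappa_0^{2\delta})s^{-2-1/\delta}.
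\]
So $V$ is a strict subsolution if we choose first $\kappa_0$ and then $\varrho$ small. Since $V\le u$ on $s=\varrho$ and on $d=0$, we get $V\le u$ on the triangle. Together with $u\ge-C_0$, this gives \eqref{lower} with $C_r=C_0+\kappa_0\varrho^{-1/\delta}$.
\end{proof}

\subsection{Uniqueness}
In the arguments below, \eqref{KO} provides a bound $\Lambda_0>0$ for $|p|$ on $x\le L/2$. Fix a smooth function $\rho$ on $[0,L]$ which equals $1-e^{-\Lambda_0x}$ near $0$, is positive on $(0,L]$, and equals $1$ on $[L/4,L]$. Then
\begin{equation}\label{rho}
\rho''+\Lambda_0|\rho'|\le C\rho.
\end{equation}

\begin{lem}\label{lem:unique}
Let $U,V$ be trajectories with $U(0)=V(0)$. Suppose that, as $x\to L$, both tend to the same limit $\ell\in\{+\infty,-\infty,0\}$, locally uniformly for $t\in(0,T)$. Then $U=V$.
\end{lem}

\begin{proof}
Let $\ell=+\infty$, and fix $t_1\in(0,T)$. For small $r$ and $0<\varepsilon<r/2$, put
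\[
w_\varepsilon(t,x)=U(t,x)-V(t,x+\varepsilon),\qquad m=\max\bigl(|U(t,x)|,|V(t,x+\varepsilon)|\bigr).
\]
Extend $w_\varepsilon^+$ by zero for $x\ge L-\varepsilon$. Choose a smooth $\theta$ with $0\le\theta\le1$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
\[
\xi=1-\theta(t/r^2)\theta(d/r),\qquad \zeta=e^{-\Lambda t}\rho\,\xi^4,\qquad P_r=\{t\le2r^2,\ d\le2r\}.
\]
By \eqref{struct} and \eqref{rho}, for a large $\Lambda$ independent of $r$ and $\varepsilon$,
\[
e^{\Lambda t}\mcL\zeta\le-\kappa m^{2\delta}\rho\,\xi^4+C\chi_{P_r}\bigl(r^{-2}\xi^2+r^{-1}m^\delta\xi^3\bigr).
\]

For $0<s<t_1$, the function $w_\varepsilon$ is negative near $x=L-\varepsilon$ on $[s,t_1]$. So (P3) applies on $(s,t_1)\times(0,L')$ with $L'$ slightly below $L-\varepsilon$. We may then let $s\to0$, because $\zeta=0$ where $t\le r^2$ and $d\le r$. For fixed $r$, the initial term and the term on $x=0$ tend to zero with $\varepsilon$. Define the finite quantities
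\[
J_\varepsilon=\int_0^{t_1}\!\!\int_0^Lm^{2\delta}w_\varepsilon^+\rho\,\xi^4,\qquad X_\varepsilon=r^{-2}\iint_{P_r}w_\varepsilon^+\xi^2.
\]
The Cauchy-Schwarz inequality bounds $r^{-1}\iint_{P_r}m^\delta w^+_\varepsilon\xi^3$ by $(J_\varepsilon X_\varepsilon)^{1/2}$. After absorption we obtain
\begin{equation}\label{cap1}
\int_0^L(w_\varepsilon^+\rho\,\xi^4)(t_1)\,dx+J_\varepsilon\le CX_\varepsilon+o(1)\qquad(\varepsilon\to0),
\end{equation}
with $C$ independent of $r$.

Let $\nu=2\delta+1\ge3$. Since $|P_r|=4r^3$ and $w_\varepsilon^+\le2m$, H\"older's inequality gives
\begin{equation}\label{cap2}
X_\varepsilon\le Cr^{1-3/\nu}\|w_\varepsilon^+\xi^2\|_{L^\nu(P_r)},\qquad \|w_\varepsilon^+\xi^2\|_{L^\nu(P_r)}\le CJ_\varepsilon^{1/\nu}.
\end{equation}
Hence $\limsup_{\varepsilon\to0}J_\varepsilon$ is bounded independently of $r$. Put $w=U-V$. Fatou's lemma, as $\varepsilon\to0$ and then $r\to0$, gives
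\[
\int_0^{t_1}\!\!\int_0^L(w^+)^\nu\rho<\infty.
\]
For fixed $r$, the functions $w_\varepsilon^+\xi^2$ are bounded in $L^\nu(P_r)$ and converge pointwise, so they converge in $L^1(P_r)$. Therefore \eqref{cap1} and H\"older's inequality yield, when $2r^2<t_1$,
\[
\int_0^Lw^+(t_1)\rho\,dx\le C\|w^+\|_{L^\nu(P_r)}.
\]
The right-hand side tends to zero with $r$. Thus $U\le V$, and by symmetry $U=V$.

For $\ell=-\infty$, replace $w_\varepsilon$ by $-w_\varepsilon$. For $\ell=0$, take $\varepsilon=0$ and apply (P3) directly on $(s,t_1)\times(0,L)$.
\end{proof}

\subsection{Existence and stability}
The next result contains Theorem~\ref{thm:large}.

\begin{prop}\label{prop:stab}
Let $u_{0,n}\in C([0,L))$ be bounded functions with $u_{0,n}(0)=0$ and $|u_{0,n}|\le K_0d^{-1/\delta}$, converging locally uniformly to $u_0$. Let $M_n\to\infty$. Let $h_n$ be switching functions with a bounded number of jumps, converging a.e.\ to $h$. Then there is a unique large solution associated with $h$ and starting from $u_0$. It is the locally uniform limit of the solutions with initial states $u_{0,n}$ and controls $M_nh_n$.
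\end{prop}

\begin{proof}
Every subsequence has a further subsequence along which both the solutions and the jump times converge. By Lemma~\ref{lem:lower}, the limit is a large solution associated with $h$. Its exceptional times are $0$, $T$ and the limits of the jump times. Two large solutions with the same $h$ and $u_0$ coincide: apply Lemma~\ref{lem:unique} successively on the intervals between their exceptional times and the jumps of $h$, using \eqref{KO} to restart. Hence the whole sequence converges.
\end{proof}

\section{Characterization of the Approximately Reachable States}\label{sec:reach}

\subsection{Reduction of the problem}
Let $\mcK_T$ be the closure of $\{u_g(T):g\in L^\infty(0,T)\}$ under locally uniform convergence on $[0,L)$. It is compact. Each of its elements is the final value of a trajectory which is a limit of solutions $u_{g_n}$.

A strong solution of \eqref{sys} is continuous on $[0,T]\times[0,1]$. Its restriction to $\Omega$ is therefore of the form $u_g$. The converse holds approximately.

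\begin{lem}\label{lem:glue}
Let $u_0\in H^1_0(0,1)$. Suppose that $\psi\in L^2(0,1)$ is of the form $u_g(T)$ on each of the two intervals $\Omega$, with bounded controls. Then $\psi$ is a limit of final states $u(T)$ of \eqref{sys}, both in $L^2(0,1)$ and locally uniformly on each $\Omega$.
\end{lem}

\begin{proof}
By the continuous dependence in Section~\ref{sec:prelim}, we may assume that the two controls are smooth and start from $u_0(b)$ and $u_0(c)$. By the linear $L^2$ theory, the two solutions then lie in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$. Extend them across $\omega$, by reflection and cutoff, to a function $y_1$ in the same class on $(0,1)$.

The difference $u_0-y_1(0)$ lies in $H_0^1(\omega)=[H_0^2(\omega),L^2(\omega)]_{1/2}$. So it is the initial value of some $y_2\in L^2(0,T;H_0^2(\omega))\cap H^1(0,T;L^2(\omega))$; see \cite[Chapter 1]{LM}. For any $y_3\in C_c^\infty(\omega)$, the function $u=y_1+y_2+ty_3$ satisfies \eqref{gbhe} up to a residual in $L^2$ supported in $\overline\omega$. Take this residual as $f$. A suitable $y_3$ makes $u(T)$ arbitrarily close to $\psi$ in $L^2(\omega)$.
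\end{proof}

\begin{lem}\label{lem:L2}
Let $U$ be a trajectory with $U(0)=u_0\in C([0,L])$ and $U(T)\in L^2(0,L)$. Let $u^\eta$ be the solution with initial state $u_0$ and control $U(\cdot,L-\eta)$. Then $u^\eta(T)\to U(T)$ in $L^2(0,L)$ as $\eta\downarrow0$.
\end{lem}

The proof is given in the Appendix.

If $M\ge\|g\|_\infty$, the datum of $u_{Mh}-u_g$ is of type $\sigma(h)$ on every time interval $(0,t)$. Letting $M\to\infty$ in Lemma~\ref{lem:comp}, we find that every limit $U$ of solutions $u_{g_n}$ satisfies
\begin{equation}\label{nec}
U(t)-U_h(t)\ \text{ does not show }\ \sigma(h),\qquad 0<t\le T.
\end{equation}

\subsection{The nearest state}
\begin{proof}[Proof of Theorem~\ref{thm:dist}]
By Lemma~\ref{lem:glue}, $E$ is the distance from $\varphi$ to $\mcK_T$ in $C(I)$.

\emph{Existence.} Apply Proposition~\ref{prop:alt} with $m_\pm=\pm n$. We obtain controls $nh_n$ whose errors alternate according to $\sigma(h_n)$, with amplitudes $E_n\downarrow E$. By \eqref{KO}, these errors are equicontinuous on $I$. Since $E>0$, consecutive alternation points are uniformly separated, and so the number of jumps is bounded.

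Pass to a subsequence along which the word is fixed, and the alternation points and the jump times converge. Then $h_n\to h$ a.e., where $\sigma(h)$ is a subword of the fixed word. By Proposition~\ref{prop:stab}, $u_{nh_n}(T)\to U_h(T)$. Keeping the points that correspond to the subword, we get \eqref{equi}.

\emph{Optimality.} Let $h$ be any switching function satisfying \eqref{equi}, and let $\psi\in\mcK_T$. By \eqref{nec}, $\sigma_i(\psi-U_h(T))(x_i)\le0$ for some $i$. Hence
\[
\|\varphi-\psi\|_{C(I)}\ge\|\varphi-U_h(T)\|_{C(I)}.
\]
Since $U_h(T)\in\mcK_T$, the right-hand side equals $E$.

\emph{Uniqueness.} Let $U$ be a limit of trajectories from a minimizing sequence, and put $w=U-U_h$. Then $\sigma_iw(T,x_i)\ge0$ for all $i$. By compactness, it suffices to show that $w(T)\equiv0$. Suppose not.

By (R1), $w(T)$ has a finite number $n$ of zeros in $[x_0,x_k]$, counted with multiplicity. On a slightly larger closed interval $I'$, write $w(T)=a\Pi$, where $a$ does not vanish and $\Pi$ is a monic polynomial of degree $n$. Each term of the divided difference
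\[
\sum_{i=0}^k\frac{\Pi(x_i)}{\prod_{j\ne i}(x_i-x_j)}
\]
is zero or has the sign of $\sigma_ka$. If $n<k$, the sum is zero. Then $\Pi$ has $k+1$ roots, which is impossible. If $n=k$, the sum is $1$, so $\sigma_ka>0$.

We now use Sturm's argument. The function $w$ solves \eqref{lin} with locally smooth coefficients. At a zero $x_*$ of $w(T)$ of order $l$, differentiation of the equation shows that $\partial_t^i\partial_x^jw(T,x_*)$ vanishes if $2i+j<l$, and equals $\partial_x^lw(T,x_*)$ if $2i+j=l$. So, as $\lambda\downarrow0$, the function $\lambda^{-l}w(T-\lambda^2,x_*+\lambda y)$ converges to a nonzero multiple of the Hermite polynomial $e^{-\partial_y^2}y^l$. This polynomial has $l$ simple real roots.

Thus, for $t$ slightly less than $T$, $w(t)$ has at least $n$ sign changes in $I'$, and it has the sign of $a$ at the right endpoint of $I'$. Whether $n>k$ or $n=k$, it shows $\sigma(h)$. This contradicts \eqref{nec}.
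\end{proof}

\subsection{Fixed terminal time}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $u_1$ is approximately reachable in time $T$, then by compactness its restriction to $\Omega$ belongs to $\mcK_T$. So it is continuous, and \eqref{nec} gives \eqref{crit}.

Conversely, let $u_1$ be continuous on $\Omega$ and satisfy \eqref{crit}. If its distance to $\mcK_T$ in $C(I)$ were positive for some compact $I$, then \eqref{equi} would contradict \eqref{crit}. By compactness, $u_1=U(T)$ on $\Omega$ for some trajectory $U$ starting from $u_0$. Lemma~\ref{lem:L2} approximates $u_1$ in $L^2(\Omega)$ by states $u_g(T)$. We do this on both intervals and apply Lemma~\ref{lem:glue}.
\end{proof}

\subsection{Free terminal time}
\begin{proof}[Proof of Theorem~\ref{thm:free}]
The system can wait at the steady state $u_0$. Hence $\mcK_T$ increases with $T$, and we may restrict attention to $T\ge1$.

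\emph{Necessity.} By equicontinuity, $u_1$ is a locally uniform limit on $\Omega$ of states reached with bounded boundary controls. So it suffices to check the condition for such a state. Write it as $u(0)$, where $u$ is a bounded solution which equals $u_0$ for large negative times.

Let $W$ be associated with $h$, with $j(W)<\infty$. Choose $t_0$ earlier than all jumps and exceptional times, such that $u(t_0)=u_0$ and $z(W(t_0)-u_0)=j(W)$. Let $W^M$ be the solution with control $Mh$ which starts at time $t_0$ from $W(t_0)$ truncated at $\pm M$. Near $x=L$, the sign of $W(t_0)-u_0$ is the first letter of $\sigma(h)$. So for large $M$ the datum of $W^M-u$ is of type $\sigma(W)$. By Proposition~\ref{prop:stab}, $W^M\to W$. By Lemma~\ref{lem:comp}, $u(0)-W(0)$ does not show $\sigma(W)$.

\emph{Sufficiency, local approximation.} Suppose that for some compact $I$ the distance from $u_1$ to $\mcK_n$ in $C(I)$ stays above a positive number as $n\to\infty$. Theorem~\ref{thm:dist} with $T=n$ gives switching functions $h_n$. As in its proof, equicontinuity bounds the number of their jumps. Pass to a subsequence such that
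\begin{itemize}
\item $\sigma(h_n)=\sigma=(\sigma_0,\dots,\sigma_k)$ is fixed, and the alternation points converge;
\item the jump times of $h_n(n+\cdot)$ converge in $[-\infty,0]$, exactly $j$ of them to $-\infty$;
\item $U_{h_n}(n+\cdot)\to W$ locally uniformly on $(-\infty,0]\times[0,L)$.
\end{itemize}
Then $u_1-W(0)$ shows $\sigma$.

Estimate \eqref{lower} holds for $U_{h_n}$ with $M=\infty$. Hence $W$ is an ancient large solution. The word of its switching function starts with $\sigma_j$ and is a subword of $(\sigma_j,\dots,\sigma_k)$. For sufficiently negative $t$, apply \eqref{nec} on $[0,n+t]$ to the constant trajectory $u_0$, and let $n\to\infty$. We find that $u_0-W(t)$ does not show $(\sigma_0,\dots,\sigma_j)$. So $j(W)\le j$, and $\sigma(W)$ is a subword of $\sigma$. This contradicts the hypothesis.

Therefore there are bounded controls such that $\psi_n=u_{g_n}(n)\to u_1$ locally uniformly on $[0,L)$, with $|\psi_n|\le Kd^{-1/\delta}$.

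\emph{Sufficiency, approximation in $L^2$.} Let $S(\tau)$ denote the evolution with zero control, and let $\varphi_n$ be $u_1$ truncated at $\pm n$. By the second barrier, $S(\tau)\psi_n$ and $S(\tau)\varphi_n$ are bounded by $K(1+\tau^{-1/(2\delta)})$. By (P1), all their limits are trajectories that start from $u_1$ and tend to $0$ at $x=L$, locally uniformly for $\tau>0$. By Lemma~\ref{lem:unique}, both sequences have the same limit $V$. For fixed $\tau>0$ the convergence holds in $L^2$.

The energy inequality for $S(\tau)\varphi_n$ gives $\|V(\tau)\|_{L^2}\le e^{C\tau}\|u_1\|_{L^2(0,L)}$. Since $V(\tau)\to u_1$ pointwise as $\tau\to0$, it follows that $V(\tau)\to u_1$ in $L^2(0,L)$. Take $\tau$ small and then $n$ large, the same on both intervals. Lemma~\ref{lem:glue} at time $n+\tau$ completes the proof.
\end{proof}

\section{Approximate Controllability Between Steady States}\label{sec:steady}

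\begin{proof}[Proof of Theorem~\ref{thm:steady}]
By \eqref{diss}, all admissible solutions starting from $v_0$ are bounded by one constant. For $t\ge1$ they are locally equicontinuous. Since the system can wait at $v_0$, approximation in $L^2$ is equivalent to locally uniform approximation.

\emph{Necessity.} Let $\sigma$ be the sequence of signs of $w-v_0$, which has $z(w-v_0)+1$ letters. Let $u$ be admissible. At a controlled endpoint, $w-u$ is zero or has the sign of $w-v_0$. So the datum of $w-u$ is of type $\sigma$. By Lemma~\ref{lem:comp}, $u(T)-w$ does not show $\sigma$. Neither does $v_1-w$, and \eqref{zcrit} follows.

\emph{Sufficiency.} Assume \eqref{zcrit}, and suppose that $v_1$ is not approximately reachable. Then, on some compact $I$, its distance to the set of all reachable states is positive. Proposition~\ref{prop:alt} with $T=n$ gives bang-bang solutions $u_n$. By equicontinuity their words have bounded length. Along a subsequence the word $\sigma$ is fixed, and
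\begin{equation}\label{shows}
v_1-u_n(n)\ \text{ shows }\ \sigma.
\end{equation}

Since the number of jumps is bounded, there are intervals $J_n\subset(0,n)$, with lengths tending to infinity, on which the controls are constant. Pass to a further subsequence such that these constants do not depend on $n$, and such that the control restricted to times before the end of $J_n$ has a fixed word $\sigma'$. This word is a block of consecutive letters of $\sigma$, say $j+1$ of them.

Translate the left endpoint of $J_n$ to $0$. A subsequence of the translated solutions converges, in $C^1([0,L])$ at each positive time, to a bounded solution with constant Dirichlet values. By (R3) and a diagonal argument, there are times $s_n\in J_n$ such that $u_n(s_n)\to w$ in $C^1([0,L])$. Here $w$ is stationary, with controlled boundary values in $\{m_-,m_+\}$.

On $(0,s_n)$, the datum of $u_n-v_0$ is of type $\sigma'$. So $v_0-w$ does not show $\sigma'$. By \eqref{zcrit},
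\[
z(v_1-w)\le z(v_0-w)\le j.
\]
By uniqueness for the stationary equation, all zeros of $w-v_1$ in $[0,L]$ are simple. None lies at a controlled endpoint, and at an uncontrolled endpoint $u_n(s_n)-v_1$ also vanishes. Hence, for large $n$, $u_n(s_n)-v_1$ has at most $j$ sign changes. Its sign at $x=L$ is the last letter of $\sigma'$. So it is of type $\sigma'$ along $(0,L)$.

The lateral values of $u_n-v_1$ after time $s_n$ continue $\sigma'$ by the remaining letters of $\sigma$. Thus the datum of $u_n-v_1$ on $(s_n,n)\times(0,L)$ is of type $\sigma$. Lemma~\ref{lem:comp} now contradicts \eqref{shows}.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

\subsection{The Number of Switches}
Condition \eqref{crit} involves all $k$, and the profiles $U_h$ are not given in closed form. A prescribed accuracy, however, needs only finitely many values of $k$. If $I$ is an interval and $\varphi$ has bounded variation, then \eqref{equi} gives $2kE\le\operatorname{Var}_I\varphi+C$. Here $C$ bounds the variation on $I$ of the elements of $\mcK_T$.

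\subsection{Open Problems}
We have not characterized the exactly reachable states of \eqref{sys}. Theorem~\ref{thm:free} is restricted to steady initial states. Theorem~\ref{thm:dist} gives uniqueness of the nearest state $U_h(T)$, but we have not shown that this state determines $h$. Finally, total positivity is special to one space dimension.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:tp}]
Let $S=\{0<x_0<\dots<x_k<L\}$ and $D(t,x_0,\dots,x_k)=\det(w_j(t,x_i))$. Where the coefficients are smooth, differentiation row by row gives
\[
D_t=\sum_{i=0}^k\Bigl(\partial_{x_i}^2D-\partial_{x_i}\bigl(p(t,x_i)D\bigr)+q(t,x_i)D\Bigr).
\]
We prove both assertions by induction on $k$, the empty determinant being $1$.

\emph{The weak inequality.} By (P2), we may assume that $p,q$ are smooth on $\overline Q$. We may also assume that each $g_j$ is smooth and compactly supported in the interior of $\Gamma_j$, away from the corners. By the maximum principle, it suffices to check that $D\ge0$ on the parabolic boundary of $(0,T]\times S$.

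At $t=0$, the order of the supports leaves only the diagonal product. On $x_i=x_{i+1}$ we have $D=0$. On $x_k=L$, the last row has at most one nonzero entry, say $g_j(t,L)$. If $j=k$, expand along this row and use the induction hypothesis. If $j<k$, then $\Gamma_k$ lies on the side $x=L$ after time $t$. So $w_k(t)\equiv0$ and $D=0$. The face $x_0=0$ is symmetric.

\emph{The strict inequality.} By multilinearity and the weak inequality, restricting $g_j$ to a smaller arc does not increase $D$. So we may assume that each $g_j$ is nonzero and supported on one side, over a closed time interval $J_j\subset(0,T)$, and that the $J_j$ are disjoint. Let $J_l$ be the latest of them.

Suppose that $D(T,\cdot)$ vanishes at a point of $S$. The strong maximum principle gives $D\equiv0$. So $w_0(t),\dots,w_k(t)$ are linearly dependent for every $t$. For $t\in J_l$, the functions $w_j(t)$ with $j\ne l$ are independent by induction, and they tend to zero at both endpoints. Hence $w_l(t)$ tends to zero at both endpoints. By (P1), $g_l=0$, a contradiction.
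\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:L2}]
For $\eta<L/4$ and $\eta\le x\le L$, put
\[
v^\eta(t,x)=U(t,x-\eta),\qquad w=u^\eta-v^\eta,\qquad m=\max(|u^\eta|,|v^\eta|).
\]
Both $u^\eta$ and $v^\eta$ are bounded solutions, and they satisfy \eqref{KO} uniformly in $\eta$. The datum of $w$ vanishes on $x=L$. On $t=0$ it tends to zero uniformly, because $u_0$ is uniformly continuous. The same holds on $x=\eta$, because the $u^\eta$ are equicontinuous at $x=0$. Translation is continuous in $L^2$, and $u^\eta$ is uniformly bounded on $(0,\eta)$. So it suffices to prove that $\|w(T)\|_{L^2(\eta,L)}\to0$.

Apply (P3) to $\pm w$ with $\zeta=e^{-\Lambda t}\rho(x-\eta)$ and $\Lambda$ large. By \eqref{struct} and \eqref{rho},
\begin{equation}\tag{A.1}\label{A1}
\int_\eta^L|w(T,x)|\,\rho(x-\eta)\,dx\to0.
\end{equation}
If $\delta\ge3$, then $d^{-1/\delta}\in L^2$, and \eqref{A1} and \eqref{KO} finish the proof. From now on let $\delta\le2$. Fix $\varepsilon\in(0,1)$ with
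\[
\alpha^2\varepsilon^2\le2\kappa,\qquad |\alpha|(2\varepsilon)^\delta\le\tfrac14.
\]

\emph{Step 1: Smallness of $U$ near $(T,L)$.} We claim that, for sufficiently small $d_0>0$,
\begin{equation}\tag{A.2}\label{A2}
d^{1/\delta}|U(t,x)|\le\varepsilon\qquad\text{whenever }\ \varepsilon\sqrt{T-t}\le d\le2d_0,\quad d>0.
\end{equation}
Otherwise the inequality fails at points $(t_n,L-d_n)$ with $d_n\to0$ and $T-t_n\le d_n^2/\varepsilon^2$. The functions
\[
V_n(s,y)=d_n^{1/\delta}\,U(T+d_n^2s,\,L-d_ny)
\]
satisfy $|V_n|\le Ky^{-1/\delta}$. By interior estimates, a subsequence converges locally smoothly on $(-\infty,0]\times(0,\infty)$ to a solution of
\[
V_s=V_{yy}+\alpha V^\delta V_y-\beta V^{2\delta+1}.
\]
Moreover $|V(s_*,1)|\ge\varepsilon$ for some $s_*\in[-\varepsilon^{-2},0]$. Since $\delta\le2$ and $U(T)\in L^2$, for each $N$ we have
\[
\int_0^NV_n(0,y)^2\,dy=d_n^{2/\delta-1}\int_{L-Nd_n}^LU(T,x)^2\,dx\to0.
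\]
So $V(0)=0$. By (R2) on the half-line $y\ge1/2$, we get $V(s_*,1)=0$, a contradiction.

We also require $3d_0\le L/2$ and $d_0^2(1+\varepsilon^{-2})<T$. Put
\[
\mathcal P=\{(t,x):\ \varepsilon\sqrt{T-t}\le d\le d_0,\ d>0\}.
\]
For $\eta\le d_0$, estimate \eqref{A2} gives $d^{1/\delta}|v^\eta|\le\varepsilon$ on $\mathcal P$. Let $t_*\in[0,T]$ be the largest time such that
\begin{equation}\tag{A.3}\label{A3}
d^{1/\delta}m\le2\varepsilon\qquad\text{on }\mathcal P\cap\{t<t_*\}.
\end{equation}

\emph{Step 2: A Gaussian weight.} For $0<r\le1$, put $\tau=T-t+r^2$ and $Z=\tau^{-3/8}e^{-d^2/(4\tau)}$. Then $Z_t+Z_{xx}=-Z/(8\tau)$ and $Z_x=dZ/(2\tau)$. By \eqref{struct},
\[
\frac{\mcL Z}Z\le-\frac1{8\tau}+\Bigl(\frac{|\alpha|m^\delta d}{2\tau}-\kappa m^{2\delta}\Bigr)+C.
\]
If $d\le\varepsilon\sqrt\tau$, the bracket is at most $\alpha^2d^2/(16\kappa\tau^2)\le1/(8\tau)$. If $\varepsilon\sqrt\tau<d\le d_0$ and $t<t_*$, it is at most $1/(8\tau)$ by \eqref{A3}. So $\mcL Z\le CZ$ for $d\le d_0$ and $t<t_*$.

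Let $\chi(x)$ be a smooth cutoff, equal to $1$ for $d\le2d_0$ and to $0$ for $d\ge3d_0$. For $d\ge d_0$, the function $\mcL(\chi Z)$ is bounded uniformly in $r$ and $\eta$, and it is supported where $\rho(x-\eta)=1$. Hence
\[
\zeta=e^{-\Lambda t}\bigl(\rho(x-\eta)+\chi Z\bigr)
\]
satisfies $\mcL\zeta\le0$ for $t<t_*$, with $\Lambda$ independent of $r$ and $\eta$. Also $Z(0,\cdot)\le T^{-3/8}$. Applying (P3) to $\pm w$, we get
\begin{equation}\tag{A.4}\label{A4}
\int_\eta^L|w(t)|\,\chi Z(t)\,dx\le\vartheta(\eta),\qquad 0\le t\le t_*,
\end{equation}
where $\vartheta(\eta)\to0$, and $\vartheta$ does not depend on $r$ or $t_*$.

\emph{Step 3: A pointwise bound.} Fix $(t,x)\in\mathcal P$ with $t\le t_*$, and take $r=d=L-x$. Consider the cylinder
\[
B=(t-d^2,t]\times(x-d/2,x+d/2).
\]
On $B$ we have $d^2\le\tau\le(2+\varepsilon^{-2})d^2$, and so $\chi Z\ge C^{-1}d^{-3/4}$. By \eqref{struct} and \eqref{KO}, we also have $|p|\le C/d$ and $|q|\le C/d^2$ on $B$. The local boundedness estimate for \eqref{lin}, rescaled to $B$, together with \eqref{A4}, gives
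\begin{equation}\tag{A.5}\label{A5}
|w(t,x)|\le Cd^{-3}\iint_B|w|\le C\vartheta(\eta)\,d^{-1/4}.
\end{equation}
Since $1/\delta>1/4$, it follows that $d^{1/\delta}m\le\varepsilon+C\vartheta(\eta)<2\varepsilon$ on $\mathcal P\cap\{t\le t_*\}$, for small $\eta$.

For every $t'<T$, the set $\mathcal P\cap\{t\le t'\}$ is compact and stays away from $x=L$. So if $t_*<T$, continuity would extend \eqref{A3} beyond $t_*$. Hence $t_*=T$. Now \eqref{A5} holds at time $T$ for all $0<d\le d_0$, and $d^{-1/4}\in L^2$. On $d\ge d_0$ we use \eqref{A1} and \eqref{KO}. Therefore $\|w(T)\|_{L^2(\eta,L)}\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BrF} H. Brezis and A. Friedman, Nonlinear parabolic equations involving measures as initial conditions, \emph{J. Math. Pures Appl.} 62 (1983), 73--97.
\bibitem{BF} P. Brunovsk\'y and B. Fiedler, Connecting orbits in scalar reaction diffusion equations, \emph{Dynamics Reported} 1 (1988), 57--89.
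\bibitem{CT} J.-M. Coron and E. Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, \emph{SIAM J. Control Optim.} 43 (2004), 549--569.
\bibitem{Diaz} J. I. D\'iaz, Obstruction and some approximate controllability results for the Burgers equation and related problems, in \emph{Control of Partial Differential Equations and Applications}, Dekker, 1996, 63--76.
\bibitem{ELT} S. Ervedoza, K. Le Balc'h and M. Tucsnak, Reachability results for perturbed heat equations, \emph{J. Funct. Anal.} 283 (2022), 109666.
\bibitem{ESS} L. Escauriaza, G. Seregin and V. \v Sver\'ak, Backward uniqueness for the heat operator in a half-space, \emph{St. Petersburg Math. J.} 15 (2004), 139--148.
\bibitem{Fr} A. Friedman, On the regularity of the solutions of nonlinear elliptic and parabolic systems of partial differential equations, \emph{J. Math. Mech.} 7 (1958), 43--59.
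\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Seoul National University, 1996.
\bibitem{GS} K. Glashoff and E. Sachs, On theoretical and numerical aspects of the bang-bang-principle, \emph{Numer. Math.} 29 (1977), 93--113.
\bibitem{HO} A. Hartmann and M.-A. Orsoni, Separation of singularities for the Bergman space and application to control theory, \emph{J. Math. Pures Appl.} 150 (2021), 181--201.
\bibitem{Kar} A. Karafiat, The problem of the number of switches in parabolic equations with control, \emph{Ann. Polon. Math.} 34 (1977), 289--316.
\bibitem{KM} S. Karlin and J. McGregor, Coincidence probabilities, \emph{Pacific J. Math.} 9 (1959), 1141--1164.
\bibitem{KN} M. G. Krein and A. A. Nudel'man, \emph{The Markov Moment Problem and Extremal Problems}, Amer. Math. Soc., 1977.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
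\bibitem{LR} C. Laurent and L. Rosier, Exact controllability of semilinear heat equations in spaces of analytic functions, \emph{Ann. Inst. H. Poincar\'e C} 37 (2020), 1047--1073.
\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications I}, Springer, 1972.
\bibitem{LW} Q. L\"u and Y. Wang, Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation, arXiv:2612.36364.
\bibitem{MV} M. Marcus and L. V\'eron, Uniqueness and asymptotic behavior of solutions with boundary blow-up for a class of nonlinear elliptic equations, \emph{Ann. Inst. H. Poincar\'e C} 14 (1997), 237--274.
\bibitem{MRR} P. Martin, L. Rosier and P. Rouchon, On the reachable states for the boundary control of the heat equation, \emph{Appl. Math. Res. Express} (2016), 181--216.
\bibitem{MK} M. T. Mohan and A. Khan, On the generalized Burgers-Huxley equation: existence, uniqueness, regularity, global attractors and numerical studies, \emph{Discrete Contin. Dyn. Syst. Ser. B} 26 (2021), 3943--3988.
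\bibitem{PBB} A. Patel, M. Biswas and M. M. Bapu, Approximate controllability of the generalized Burgers-Huxley equation, arXiv:2606.31968.
\bibitem{PZ} D. Pighin and E. Zuazua, Controllability under positivity constraints of semilinear heat equations, \emph{Math. Control Relat. Fields} 8 (2018), 935--964.
\bibitem{PTZ} C. Pouchol, E. Tr\'elat and E. Zuazua, Phase portrait control for 1D monostable and bistable reaction-diffusion equations, \emph{Nonlinearity} 32 (2019), 884--909.
\bibitem{Ze} T. I. Zelenyak, Stabilization of solutions of boundary value problems for a second order parabolic equation with one space variable, \emph{Differential Equations} 4 (1968), 17--22.
\end{thebibliography}
\end{document}
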